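# The synchronization cost of scheduling uninterruptible tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rito and Paulino showed that Work Stealing can execute a computation with work $T_1$ and span $T_\infty$ on $P$ processors in expected time $O(T_1/P+T_\infty)$ with only $O(PT_\infty)$ synchronizations, provided that busy processors answer requests for work in constant time. A scheduler that can neither interrupt user code nor poll inside it cannot meet this condition.

We give a decentralized scheduler for uninterruptible tasks of unknown length. It has the same expected running time and makes $O(PT_\infty^2/\log T_\infty)$ expected synchronizations, however large the work. For fork-join computations this count includes the joins. For arbitrary dags, as in the earlier work, detecting ready tasks is free.

We also prove a matching lower bound for randomized exactly-once schedulers on a TSO machine with unbounded store buffers, counting fences, atomic instructions and loads of newly written remote data. If $P$, $T_\infty/\log P$ and $T_1/(PT_\infty)$ exceed a constant, the worst-case cost of achieving this running time is
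$$\Theta\big(\min\{T_1,\;PT_\infty^2/\log T_\infty\}\big)$$
synchronizations. This holds for fork-join computations whose task lengths may depend on the schedule, and for arbitrary dags with fixed lengths when $P$ is polynomial in $T_\infty$.

## 1 Introduction

Work Stealing is the standard way to schedule fine-grained parallel programs. Each processor keeps its ready tasks in a deque and works at the bottom end. A processor with no work becomes a *thief* and tries to take the top task of a random *victim*. The expected running time is $O(T_1/P+T_\infty)$ [3, 5], a guarantee we call *linear speedup*.

Because a thief may arrive at any moment, the owner of a concurrent deque executes a memory fence whenever it takes a task, and some such synchronization is unavoidable for that data structure [4]. Rito and Paulino [16] showed that a scheduler can nevertheless avoid nearly all of it. Their Low Cost Work Stealing keeps tasks private and exposes one when a thief asks. It synchronizes $O(PT_\infty)$ times in expectation.

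Their analysis requires the victim to answer in constant time, so the runtime must either interrupt user code or insert polls into it. A plain library does neither. It calls a function, does not know how long the call will take, and regains control when the function returns. Meanwhile its private tasks are out of reach, and one of them may be on the critical path.

Can such a scheduler have linear speedup with synchronization independent of the work, and if so, how much synchronization does it need? We show that it can, and that the worst-case cost is almost quadratic in the span.

### 1.1 Related work

Dinan *et al.* [11] and van Dijk and van de Pol [10] split the deque into a private and a public part. In the latter design, requests are noticed only at deque accesses. Rito and Paulino [16] point out that this prevents a general running-time guarantee, and they make constant-time response a requirement of their algorithm. Custódio *et al.* [9] implement that algorithm both in user space, where the requirement is not met, and with signals.

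Acar *et al.* [2] analyze fully private deques. Their time bound has an additive term proportional to the polling delay times the branching depth. With uninterruptible tasks, this product can be of order $T_\infty^2$. Acar *et al.* [1] also show that handshakes made of ordinary loads and stores can replace atomic instructions. Our lower bounds therefore count handshakes too.

Michael *et al.* [13] and Castañeda and Piña [8] remove fences by allowing a task to run more than once. Morrison and Afek [14] remove them by using a known bound on the store buffer. Our model permits neither relaxation.

Attiya *et al.* [4] prove that certain operations on concurrent objects must synchronize; see [7, 15] for related results on weak memory. Our Lemma 4.1 is an indistinguishability argument of the same kind. Those results do not bound how often a scheduler synchronizes over a whole computation. Wu and Kung [17] do give a lower bound for whole computations, but it counts migrated nodes under nearly perfect load balance.

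### 1.2 Contributions

We present Debt Work Stealing, a split-deque scheduler with three distinctive features.

1. It acts only between tasks. It uses no signals or timers and knows none of the computation's parameters.
2. Requests that a victim could not answer are recorded as a *debt*, which travels with the delayed tasks. A processor may keep tasks private only while its debt is small compared with the number of iterations it has run. This gives linear speedup.
3. After leaving $r$ requests unanswered, a victim arranges for about $\log r$ further levels of forks to be public. This keeps the debt small.

Let $L$ be the length of the longest task and $F$ the largest number of forks on a path. The expected number of synchronizations is
$$O\!\left(PT_\infty+\min\Big\{T_1,\ \frac{PFL}{\log(L+1)}\Big\}\right)$$
(Theorem 3.8). The bound of [16] is the case $L=1$.

We then prove lower bounds for all schedulers in our model, whatever data structures they use and however many tasks they move at once. They show that a scheduler with linear speedup can be forced to synchronize for a constant fraction of all tasks, on computations with $\Omega(PT_\infty^2/\log T_\infty)$ tasks. In the two settings and the parameter range named in the abstract, the bounds match up to constant factors (Corollary 4.4). For randomized schedulers on fork-join computations with fixed lengths, our lower bound is weaker by a factor of $\log T_\infty$.

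### 1.3 Preliminaries

A computation is a dag with one root, one sink and out-degree at most two. Its $n$ nodes are *tasks*, each with a positive integer *length*. The work $T_1$ is the total length, and the span $T_\infty$ is the largest total length of a path. A *fork* is a task of out-degree two. Note that $F,L\le T_\infty$. We write $\log$ for the binary logarithm.

The dag is fixed before the execution. Lengths are either *fixed* as well, or *adaptive*: the length of a task is then chosen when it starts, as a function of the execution so far. This models, for instance, a processor being stalled at a bad moment. For adaptive lengths, $T_1$, $T_\infty$ and $L$ denote maxima over all executions.

The scheduler learns about the computation only by executing tasks. We consider two classes.

- A *fork-join* computation is a single task, or two fork-join computations in series, or two of them (the *branches*) in parallel between a new fork and a new *join* task. Finishing a task reveals its length, its successors, and whether they are joins. The scheduler must detect when a join is ready.
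- For *arbitrary dags* we use the accounting of [16]. Finishing a task reveals, at no cost, its length and the tasks that it makes ready.

**The machine.** The $P$ processors share a total store order (TSO) memory. A store enters the processor's unbounded FIFO buffer and is later *committed* to memory. A load returns the processor's latest buffered store to that location, or else the value in memory. A fence commits the processor's buffer. An atomic read-modify-write instruction, such as CAS, does the same and then acts directly on memory. A processor that starts a task does nothing else until the task finishes, and tasks do not touch the scheduler's memory.

A scheduler is *safe* if no task ever starts twice, or before its predecessors finish, whatever the processor speeds, commit times and coin flips.

**Costs.** As in [16], we measure performance on a synchronous machine. In each step of a *timed execution*, the processors take turns in a fixed order to execute one instruction or one unit of a task, and stores commit immediately. Let $T$ be the step at which the sink finishes.

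A *synchronization* is a fence, an atomic instruction, or a load of a location that another processor has written since the loading processor's previous synchronization (or since the start, if there was none). Each such load can be charged to a distinct cache miss. Polling an unchanged flag is free, and one synchronization gives access to any amount of older data. Let $Q$ be the number of synchronizations up to step $T$.

## 2 Debt Work Stealing

### 2.1 The split deque

Each processor owns a deque made of two parts. The lower part, `private`, is a sequential deque. The upper part, `public`, is the concurrent deque of Arora *et al.* [3, 6], with a fence after each of its stores. Its operations `pushBottom`, `popBottom` and `popTop` take constant time. They are linearizable, except that `popTop` may also fail when another call removes the top item during its execution.

To *expose* a task is to move it from the top of `private` to the bottom of `public`. A public task is stored with two integers, its debt and its horizon. A failed pop returns (NONE, 0, 0).

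The task whose completion enables $v$ is the *designated parent* of $v$. These edges form the *enabling tree*. The *depth* of $v$ is the number of its proper ancestors that have two children in this tree. It is at most $F$ and is computed when $v$ is enabled.

### 2.2 The algorithm

Each processor has a shared counter `requests` and local integers `seen`, `ticks`, `debt` and `horizon`, all initially zero. One processor starts with the root as its `assigned` task, and the others with NONE. The processor that finishes the sink sets a termination flag. The constant $K$ is fixed in Theorem 3.8.

**Algorithm 1.** Debt Work Stealing.

```
 1  while the computation has not terminated do
 2      ticks ← ticks + 1
 3      if private is not empty and
            (ticks < K·debt or depth(private.top) ≤ horizon) then
 4          Poll()
 5          public.pushBottom(private.removeTop(), debt, horizon)
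 6      else if assigned ≠ NONE then
 7          enabled ← execute(assigned)
 8          r ← Poll()
 9          if r > 0 and private is not empty then
10              debt ← debt + r
11              horizon ← depth(private.top) + ⌊log r⌋
12          if |enabled| = 2 then private.addBottom(enabled[1])
13          if |enabled| ≥ 1 then assigned ← enabled[0]
14          else if private is not empty then assigned ← private.removeBottom()
15          else (assigned, debt, horizon) ← public.popBottom()
16      else
17          Poll()
18          victim ← a uniformly random processor
19          (assigned, debt, horizon) ← victim.public.popTop()
20          if assigned = NONE then
21              old ← victim.requests;  CAS(victim.requests, old, old + 1)

    function Poll():  old ← seen;  seen ← requests;  return seen − old
```

An iteration is *exposing*, *busy* or *idle* according to whether it executes line 5, 7 or 19. Every iteration polls once. The private part is empty throughout an idle iteration.

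When the two parts are read as one deque, exposure changes nothing, and the other operations are those of ordinary Work Stealing. The structural lemma of [3, Lemma 3] therefore applies.

**Lemma 2.1.** *Let $v_1,\dots,v_k$ be the tasks in a deque from bottom to top, and let $v_0$ be the owner's assigned task, if any. Let $u_i$ be the designated parent of $v_i$. Then $u_1$ is an ancestor of $u_0$ in the enabling tree, possibly equal to it, and $u_i$ is a proper ancestor of $u_{i-1}$ for $i\ge2$.*

### 2.3 An implementation of joins

For fork-join computations, `execute` resolves joins in the manner of Cilk-5 [12]. Each fork creates a fresh record with a clear bit. The bit is set just before the child pushed in line 12 is exposed, if that ever happens. A processor that finishes a branch reads the bit.

- If the bit is clear, the processor enables the join exactly when it has finished the pushed branch.
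- If the bit is set, the processor performs a CAS on another field of the record, and enables the join exactly when it is the second to arrive.

**Lemma 2.2.** *Every join is enabled once, after both branches have finished. The protocol costs $O(1)$ synchronizations per exposed task.*

Since each deque hands out an item at most once, Algorithm 1 is safe. This proof and the others omitted below are in the appendix.

## 3 Analysis

Fix a timed execution. Let $I$ and $X$ be the numbers of idle and exposing iterations begun by step $T$. Let $\Delta$ be the largest value taken by any `debt` variable. Let the constant $C$ bound the number of instructions in an iteration, not counting the task itself, and put $M=L+2C$.

We first express both costs in terms of iterations.

**Lemma 3.1.** *We have $PT\le(1+2C)T_1+CI$ and $Q=O(I+X+P)$.*

The next two lemmas explain the tests in line 3. Each test bounds the debt in a different way, and the exposures they cause can be paid for.

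**Lemma 3.2.** *We have $\displaystyle \Delta\le M+\min\Big\{\frac TK,\ \frac{FM}{\log(M+1)}\Big\}$.*

**Lemma 3.3.** *We have $X\le 2I+KP\Delta$.*

### 3.1 Bounding the idle iterations

We adapt the potential function of [3], in the three-state form of [16]. The new ingredient is that a request lowers the potential even when the victim cannot answer it, because the request raises the debt.

Lines 9–14 touch only local data, so we regard them as taking effect at the poll in line 8. At that instant the executed task *retires* and the tasks it enabled become *live*. The root is live initially, and a task stays live until it retires. Operations on `public`, together with the assignments in lines 15 and 19, take effect at their linearization points. Every live task is thus private, public or assigned, and is held by one processor.

The *debt of a live task* is defined as follows.

- For a public task, it is the value stored with the task.
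- For a private or assigned task, it is the holder's `debt`. We add `requests − seen` while the holder is in a busy iteration, has a nonempty private part, and has not yet polled.

Line 10 absorbs the added term, so the debt of a task never decreases and never exceeds $\Delta$.

Let $\delta(v)$ be the sum of $\mathrm{length}(u)+1$ over the proper ancestors $u$ of $v$ in the enabling tree. The *rank* of a live task is
$$e(v)=\delta(v)+(\text{debt of }v)+(\text{units of }v\text{ executed so far}),$$
so $e(v)\le 2T_\infty+\Delta-1$. Its potential is
$$\phi(v)=\begin{cases}4^{-3e(v)}&\text{if $v$ is private,}\\ 4^{-3e(v)-1}&\text{if $v$ is public,}\\ 4^{-3e(v)-2}&\text{if $v$ is assigned.}\end{cases}$$
Write $\Phi_t(q)$ for the total potential held by processor $q$ at the end of step $t$.

**Lemma 3.4.** *The potential of a live task never increases. It falls by a factor of at least 4 when the task is exposed, becomes assigned, or gains rank. When $v$ retires, the tasks it enabled have total potential at most $\frac{17}{64}\phi(v)$.*

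Debts preserve the usual concentration of potential at the top of a deque.

**Lemma 3.5.** *If the deque of $q$ is not empty, its top task has at least $3/4$ of the potential held by $q$.*

A steal attempt therefore has an effect within a constant number of steps, however long the victim's current task is.

**Lemma 3.6.** *Suppose $q$ is drawn as a victim at step $t'>t$. At the end of step $t'+3C$, the tasks that $q$ held at the end of step $t$, together with their descendants in the enabling tree, have total potential at most $\Phi_t(q)/2$.*

The next bound compares two random quantities, $I$ and $\Delta$, within the same execution.

**Lemma 3.7.** *There is a constant $a$, depending on $C$ but not on $K$, such that for every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
$$I\le aP\big(T_\infty+\Delta+\ln(1/\varepsilon)\big).$$

We now use one debt bound for the time and the other for the synchronizations.

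**Theorem 3.8.** *Let $K=2aC$. Run Algorithm 1 on a fork-join computation or an arbitrary dag, with fixed or adaptive lengths. With probability at least $1-\varepsilon$,*
$$T=O\Big(\frac{T_1}{P}+T_\infty+\ln\frac1\varepsilon\Big),\qquad Q=O\Big(PT_\infty+P\ln\frac1\varepsilon+\min\Big\{T_1,\frac{PFL}{\log(L+1)}\Big\}\Big).$$
*The same bounds, without the terms in $\varepsilon$, hold in expectation.*

*Proof.* Assume the event of Lemma 3.7. Lemma 3.1 and the bound $\Delta\le M+T/K$ give
$$T\le(1+2C)\frac{T_1}{P}+aC\Big(T_\infty+M+\ln\frac1\varepsilon\Big)+\frac T2.$$
Since $M=O(T_\infty)$, the time bound follows.

Lemmas 3.1 and 3.3 give $Q=O(P(T_\infty+\Delta+\ln(1/\varepsilon)))$. Substituting the two bounds of Lemma 3.2, and then the time bound, yields the two terms of the minimum. Integrating the tails gives the expectations. ∎

## 4 Lower bounds

For $c\ge1$, call a scheduler *$c$-efficient* on a class of computations if it is safe and $\mathbb E[T]\le c(T_1/P+T_\infty)$ throughout the class.

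An arbitrary scheduler need not have private deques. We first show that it behaves as if it did.

Consider the moment in a timed execution at which processor $p$ starts a task $x$. A *quiet run* from that moment is a continuation in which only $p$ moves, no store commits, and $p$ executes no fence or atomic instruction. Its coin flips and task lengths, including the length of $x$, are arbitrary.

**Lemma 4.1.** *Consider a safe scheduler on a fork-join computation.*

1. *If $p$ starts $x$ and later starts $y$ with no synchronization in between, then its actions between the two starts form a quiet run.*
2. *If some quiet run from the start of $x$ starts $y$, then in the timed execution no processor starts $y$ before $x$ finishes.*

A processor that skips a synchronization thus risks trapping $y$ behind $x$. Our hard computations hide the task leading to the next stage among many identical leaves, and lengthen a leaf that traps it. The long leaves are mutually parallel, so together they add only $L$ to the span. The delays they cause occur one after another.

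**Theorem 4.2.** *For every $c$ there is a $c'$ with the following property. Let $P,L,R\ge c'$ be integers with $RL\ge c'\log P$. Let a scheduler be $c$-efficient on fork-join computations with adaptive lengths. Then some such computation has lengths in $\{1,L\}$ and satisfies*
$$T_1\le PRL,\qquad F\le R\log L+\log P,\qquad T_\infty\le L+3(R\log L+\log P),$$
$$n\ge PRL/c',\qquad \mathbb E[Q]\ge n/24.$$

A deterministic scheduler has only one timed execution, so for it the theorem also holds with fixed lengths. Against a randomized scheduler, an adversary using fixed lengths has to guess which leaf will do the trapping.

**Theorem 4.3.** *For every $c$ there is a $c'$ with the following property. Put $\lambda=\log(PL)$. Let $g=1$ for the class of arbitrary dags and $g=\lambda$ for the class of fork-join computations. Let $P,R\ge c'g$ and $L\ge c'g\lambda$ be integers. If a scheduler is $c$-efficient on the class with fixed lengths, then some computation in the class has fixed lengths in $\{1,L\}$ and satisfies*
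$$T_1\le PRL/g,\qquad T_\infty\le L+3R\lambda,\qquad n\ge PRL/(c'g),\qquad \mathbb E[Q]\ge n/192.$$

Fix a $c$ for which Algorithm 1 is $c$-efficient. For a given class, let $Q^*$ be the infimum, over $c$-efficient schedulers, of the worst-case $\mathbb E[Q]$ on computations with work at most $T_1$ and span at most $T_\infty$.

**Corollary 4.4.** *Fix $k\ge1$. Suppose $P$, $T_\infty/\log P$ and $T_1/(PT_\infty)$ exceed a sufficiently large constant depending on $c$ and $k$. Then*
$$Q^*=\Theta\Big(\min\Big\{T_1,\ \frac{PT_\infty^2}{\log T_\infty}\Big\}\Big)$$
*for fork-join computations with adaptive lengths. The same holds for arbitrary dags with fixed lengths if $P\le T_\infty^k$.*

*For fork-join computations with fixed lengths, $Q^*=\Omega(PT_\infty^2/\log^2T_\infty)$ if $\log^2T_\infty\le P\le T_\infty^k$ and $T_1\ge PT_\infty^2$.*

*Proof.* The upper bound is Theorem 3.8 with $F,L\le T_\infty$. For the lower bounds, put $L=\lfloor T_\infty/2\rfloor$ and apply Theorem 4.2 with
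$$R=\Big\lfloor\min\Big\{\frac{T_\infty}{12\log L},\ \frac{T_1}{PL}\Big\}\Big\rfloor.$$
The resulting computation has work at most $T_1$ and span at most $\frac34T_\infty+3\log P\le T_\infty$, and $\mathbb E[Q]=\Omega(PRL)$. For fixed lengths, replace $\log L$ by $\lambda=O(\log T_\infty)$ in the choice of $R$ and apply Theorem 4.3. ∎

## 5 Comparison with earlier schedulers

All three schedulers below have linear speedup in their respective models.

| Scheduler | Needs constant-time response | Expected synchronizations |
|---|---|---|
| Concurrent deques [3] | no | $O(n+PT_\infty)$, and at least one per pushed task |
| Low Cost Work Stealing [16] | yes | $O(PT_\infty)$ |
| Debt Work Stealing | no | $O(PT_\infty+PFL/\log(L+1))$ |

The last bound is $O(PT_\infty)$ when $L=O(1)$, when $F=O(\log L)$, or when all lengths are within a factor $O(\log L)$ of one another. In these cases the guarantee of [16] needs no interrupts.

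In general, interrupts make a large difference. Cutting the tasks of our hard computations into unit pieces lowers the cost from $\Omega(PT_\infty^2/\log T_\infty)$ to $O(PT_\infty)$. Without that ability, and in the settings where Corollary 4.4 is tight, concurrent deques are already worst-case optimal up to a constant factor while $T_1=O(PT_\infty^2/\log T_\infty)$. Beyond that point their cost keeps growing with the work, whereas the bound for Algorithm 1 does not.

## 6 Conclusion

Linear speedup with synchronization independent of the work does not require victims to answer promptly. The price of dropping that requirement is a worst-case bound of $PT_\infty^2/\log T_\infty$ in place of $PT_\infty$, and in the first two settings of Corollary 4.4 no scheduler pays asymptotically less.

We have not closed the logarithmic gap for randomized schedulers on fork-join computations with fixed lengths. The lower bounds also rely on the machine model: they do not apply when store buffers have a known bound, or when one processor can flush another's buffer.

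## Appendix: Proofs

### Proof of Lemma 2.2

Suppose $p$ executes a fork $f$ and pushes its child $w$. While $w$ is private, nothing below it is exposed, so only $p$ works on the other branch. There are two cases.

*The other branch finishes while $w$ is private.* Then $p$ reads a clear bit, enables nothing, and assigns $w$ in the same iteration. The bit stays clear, and the pushed branch later enables the join. The record causes no synchronization. Indeed, it is written only when $f$ is executed, and a processor other than $p$ reads it only after stealing a descendant of $f$, which takes a CAS.

*The task $w$ is exposed first.* The fence in `pushBottom` commits the set bit before any other processor obtains a task of either branch. Both arrivals see it, and the CAS selects the second. The record causes $O(1)$ synchronizations, which we charge to $w$. ∎

### Proof of Lemma 3.1

A task is exposed at most once, so $X\le n\le T_1$. There are $n$ busy iterations, whence $PT\le T_1+C(n+X+I)$. This gives the first claim.

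Idle and exposing iterations cost $O(I+X)$ synchronizations. Line 15 succeeds at most $X$ times. It fails at most $I+P$ times, because a failure is followed by an idle iteration or by termination. Joins cost $O(X)$ by Lemma 2.2.

Each of the at most $I$ counter increments turns at most one poll into a synchronization, and the termination flag accounts for at most $P$ more. All other data read by a processor was written by itself or before its latest steal. ∎

### Proof of Lemma 3.2

A counter increases at most once per step. A second successful CAS would have to expect a value first written in that step, which its processor could not yet have loaded. The interval between consecutive polls of a processor meets at most $M$ steps, as does the interval before its first poll. Hence $r\le M$ in line 8.

Call an execution of lines 10–11 an *update*. Every pair (`debt`, `horizon`) is either $(0,0)$ or a copy of a pair produced by an update. At an update, the private part is nonempty and unchanged since line 3, so both tests of that line failed.

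The first failure means that the old debt is at most $\texttt{ticks}/K\le T/K$. The new debt is therefore at most $T/K+M$.

The second failure means that the top private task is deeper than the old horizon. So the horizon grows by at least $1+\lfloor\log r\rfloor\ge\log(r+1)$. Put $\rho=M/\log(M+1)$. Since $r/\log(r+1)$ is increasing, the debt grows by $r\le\rho\log(r+1)$. By induction, every pair satisfies $\texttt{debt}\le\rho\cdot\texttt{horizon}$. No horizon exceeds $F+\log M$, so $\Delta\le\rho F+M$. ∎

### Proof of Lemma 3.3

Since `ticks` increases in every iteration, each processor has at most $K\Delta$ iterations with $\texttt{ticks}<K\cdot\texttt{debt}$. It remains to count exposures caused by the horizon. The pair $(0,0)$ causes none, because pushed tasks have positive depth.

Fix an update with value $r$, and let $f$ be the designated parent of the top private task. By Lemma 2.1, the updater's private and assigned tasks all descend from $f$. The new pair passes only to these tasks and their descendants, because a processor adopts a pair in line 15 or 19 only when its private part is empty.

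The pair's horizon is $\mathrm{depth}(f)+1+\lfloor\log r\rfloor$. A task exposed because of it is thus the pushed child of a task that lies in the subtree of $f$, has two children, and has depth at most $\mathrm{depth}(f)+\lfloor\log r\rfloor$. That subtree contains at most $2^j$ tasks with two children and depth $\mathrm{depth}(f)+j$. Hence the update causes fewer than $2r$ exposures.

The values $r$ of all updates sum to at most the number of counter increments, which is at most $I$. ∎

### Proof of Lemma 3.4

Ranks never decrease, and a task moves only forward in the order private, public, assigned. This proves the first two claims.

If $v$ retires with rank $e$, its children have rank $e+1$. At most one is assigned and at most one is private. Their total potential is at most $4^{-3e-5}+4^{-3e-3}=\frac{17}{64}\,4^{-3e-2}$. ∎

### Proof of Lemma 3.5

Debts are nondecreasing from the top of a deque to its bottom and on to the assigned task. To see this, note that the private and assigned tasks share one debt, and that an exposed task is stored with that debt. The processor's value is replaced only when it takes the bottom public task and adopts its debt, or when its deque is empty.

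By Lemma 2.1, $\delta$ strictly increases down the deque and is no smaller at the assigned task than at the bottom. The same is then true of ranks.

Let the top task $u$ have rank $e$, so that $\phi(u)\ge4^{-3e-1}$. The rest of the deque contributes at most $\sum_{j\ge1}4^{-3(e+j)}\le\frac4{63}\phi(u)$. The assigned task contributes at most $4^{-3e-2}\le\frac14\phi(u)$. Finally, $1+\frac4{63}+\frac14<\frac43$. ∎

### Proof of Lemma 3.6

Suppose first that the deque of $q$ is empty at time $t$. If $q$ holds nothing, the claim is trivial. Otherwise it holds just an assigned task $v$, and it exposes nothing before $v$ retires. Within $2C+1$ steps, either a unit of $v$ is executed or $v$ retires. Lemma 3.4 gives the claim.

Now let $u$ be the top task of the deque at time $t$. It suffices to show that the potential of $u$ falls by a factor of 4. By Lemmas 3.4 and 3.5, the total then falls by at least $\frac9{16}\Phi_t(q)$.

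*The task $u$ is public.* The thief's `popTop` either removes the top item, finds the public part empty, or overlaps another removal of the top item. In every case $u$ has been removed, and so assigned, by step $t'+C$.

*The task $u$ is private.* We may assume that it remains private through step $t'+3C$, since otherwise we are done. The public part then stays empty and the steal fails. The thief executes line 21, so either its CAS or a competing one increments the counter of $q$. This happens at a moment $s$ after time $t$ and no later than step $t'+C$.

Let $J$ be the iteration containing the first poll of $q$ after $s$. Either $J$ is in progress at $s$, or the iteration in progress has already polled and ends within $C$ steps. The iteration $J$ is not idle, because $u$ is private. It is not exposing either, because it would then expose $u$ by step $t'+3C$.

So $J$ is busy, and the private part is nonempty until its poll. From the start of $J$, or from $s$ if that is later, the increment counts toward the debt of $u$. The rank of $u$ has therefore increased. ∎

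### Proof of Lemma 3.7

Divide the execution into phases. A phase ends $3C$ steps after the step in which its $P$-th victim is drawn, or when the sink finishes. It contains at most $(3C+2)P$ draws. Let $\Psi_k$ be the total potential after $k$ phases, with $\Psi_k=0$ once the sink has finished. Initially $\Psi_0<1$.

Think of the victims as read in order from an infinite sequence of independent uniform choices. Given the history before a phase, each processor appears among the next $P$ entries with probability at least $1-1/\mathrm e>1/2$. Lemmas 3.4 and 3.6 hold for all task lengths, so
$$\mathbb E[\Psi_{k+1}\mid\text{history}]\le\tfrac34\Psi_k.$$
Thus $(4/3)^k\Psi_k$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\varepsilon$ we have $\Psi_k\le(3/4)^k/\varepsilon$ for all $k$ at once.

If the sink has not finished, some task is live: take an unretired task whose predecessors have all retired. Its potential is at least $64^{-(2T_\infty+\Delta)}$. On the event above, the computation can therefore be unfinished after $k$ phases only if
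$$k\le15(2T_\infty+\Delta)+4\ln(1/\varepsilon).$$
Since $I$ exceeds the number of draws by at most $P$, the lemma follows. ∎

### Proof of Lemma 4.1

For the first claim, consider a load by $p$ between the two starts. It is not a synchronization, so no other processor has written its location since $x$ started. It returns either $p$'s own latest store or the value the location held when $x$ started. It returns the same value if $p$ runs alone and keeps its stores buffered. With the same coins and lengths, $p$ therefore performs the same actions.

For the second claim, let $\alpha$ be the timed execution up to the start of $x$, and let $\gamma$ be the quiet run. Since $\alpha\gamma$ is an execution, safety implies that no task started in $\gamma$ was started in $\alpha$.

Suppose that in the timed execution some processor starts $y$ before $x$ finishes. Let $\beta$ consist of the actions of the processors other than $p$, from the end of $\alpha$ until one of them first starts a task that $\gamma$ also starts. During this period $p$ is inside $x$ and writes nothing.

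The run $\gamma$ changes only the local state and buffer of $p$. Hence $\alpha\gamma\beta$ is also an execution, in which $p$ stalls after $\gamma$ with its stores uncommitted. No task is finished in both $\gamma$ and $\beta$, so the lengths they use are consistent with a single computation. This execution starts a task twice, contradicting safety. ∎

### Proof of Theorem 4.2

**The dag.** Let $W=2^h$ be the largest power of two not exceeding $L$, and let $m=\lfloor P/(32c)\rfloor$. A *block* is the complete binary fork-join dag with $W$ leaves, $W-1$ forks and $W-1$ joins.

A *chain* consists of $R$ blocks. In each block, one leaf is chosen independently and uniformly as the *seed*, and the other leaves are *ordinary*. For $i<R$, block $i+1$ is inserted in series directly after the seed of block $i$, inside the seed's branch. The computation consists of $m$ chains composed in parallel by a balanced tree. Tasks are named by their chain, block and position in the block, so the names do not depend on the seeds.

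**The lengths.** When a processor starts an ordinary leaf $x$, let $Z(x)$ be the set of leaves $y$ such that, in some quiet run, $y$ is the next leaf started. If $Z(x)$ contains the seed of a block that has not yet been *hit*, give $x$ length $L$ and declare all such blocks hit. Every other task has length 1. This rule does not depend on future coin flips.

We have $2mRW\le n\le3mRW$, and there are at most $mR$ long leaves. So $T_1\le4mRL$. Only joins follow an ordinary leaf, so a path contains at most one long task. A path has at most $2h+1$ tasks in each block, $h$ of them forks. The stated bounds on $T_1$, $F$, $T_\infty$ and $n$ follow.

For large $c'$, both $cT_1/P$ and $cT_\infty$ are at most $RL/8$. Hence
$$\mathbb E[T]\le RL/4.\tag{1}$$
From here on, expectations are over the seeds as well as the coins.

**Hits cost time.** Suppose $x$ hits a block. By Lemma 4.1, its seed starts only after $x$ finishes. The previous seed of that chain, if there is one, finished before $x$ started. Otherwise the quiet run, which finishes no leaf except $x$, would violate safety. The hits on one chain thus occupy disjoint intervals of $L$ steps. If $H$ blocks are hit in total, then
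$$H\le mT/L.\tag{2}$$

**Avoiding hits costs synchronizations.** Call a leaf *fresh* if it starts without having belonged to $Z(x)$ for any earlier ordinary leaf $x$. Let $N$ be the number of fresh leaves.

At most $P$ leaves are the first on their processor, and at most $mR$ are the next leaf after a seed on their processor. Any other fresh leaf $y$ is the next leaf after an ordinary leaf $x$, with $y\notin Z(x)$. By Lemma 4.1, the processor synchronizes between the two starts. These intervals are disjoint on each processor, so
$$N\le Q+P+mR.\tag{3}$$

**Every block pays one of the two costs.** Fix a block $B$, the coins, and all seeds outside $B$. Form a *reference* computation by deleting the later blocks of its chain and treating all leaves of $B$ as ordinary. The scheduler completes it almost surely. Let $b$ be the number of fresh leaves of $B$ in the reference execution.

Let $s$ be the seed of $B$. The real and reference executions agree until $s$ first starts or appears in some $Z(x)$. Up to and including that moment, the sets $Z(x)$ for $x\ne s$ agree as well: by safety, the quiet runs defining them finish neither $s$ nor any of its descendants.

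If $s$ is not fresh in the reference, then $B$ is hit in the real execution. If $s$ is the $j$-th fresh leaf of $B$ to start in the reference, then $B$ has at least $j$ fresh leaves in the real execution. Let $N_B$ be the number of fresh leaves of $B$ in the real execution. Since $s$ is uniform,
$$\Pr[B\text{ is hit}]+\frac{\mathbb E[N_B]}{W}\ \ge\ 1-\frac bW+\frac{b^2}{2W^2}\ \ge\ \frac12.$$

Remove the conditioning, sum over the $mR$ blocks, and apply (2) and (3):
$$\frac{m\,\mathbb E[T]}{L}+\frac{\mathbb E[Q]+P+mR}{W}\ \ge\ \frac{mR}{2}.$$
By (1), the first term is at most $mR/4$. For large $c'$ we have $P\le mR$ and $W\ge16$, so $(P+mR)/W\le mR/8$. Therefore $\mathbb E[Q]\ge mRW/8\ge n/24$. Some choice of seeds attains at least this average. ∎

### Proof of Theorem 4.3

**The computation.** Let $W=2^h$ be the largest power of two not exceeding $PL/(192cg)$. Then $h\le\lambda$, and $W\ge16P$ for large $c'$.

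There are $R$ blocks with $W$ leaves each, named by position as before. In block $i$, a uniformly random leaf $x_i$ has length $L$. All other tasks have length 1. Block $i+1$ waits for a part $S_i$ of block $i$ that excludes $x_i$. The choices for different blocks are independent.

- *Fork-join computations.* Blocks are as in the previous proof. Choose uniformly one of the $h$ forks above $x_i$ in its block, and let $S_i$ be the branch of that fork not containing $x_i$. For $i<R$, insert block $i+1$ in series directly after $S_i$.
- *Arbitrary dags.* A block is a complete binary tree of forks with $W$ leaves. Let $S_i$ consist of all its leaves except $x_i$. Each of them has an edge to the root of block $i+1$, or to the sink if $i=R$. The leaf $x_i$ has an edge to the sink.

In both cases, any two distinct leaves $x,y$ of block $i$ satisfy
$$\Pr[x_i=x\text{ and }y\in S_i]\ge\frac1{gW}.\tag{4}$$

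A path contains at most one long leaf, so $T_\infty\le L+3R\lambda$. Also $RW\le n\le3RW$ and $T_1\le3RW+RL$. For large $c'$, both $cT_1/P$ and $cT_\infty$ are at most $RL/(32g)$. Hence
$$\mathbb E[T]\le\frac{RL}{16g}.\tag{5}$$

**One block.** Let $t_i$ be the moment at which all of $S_i$ has finished, with $t_0=0$. Let $Q_i$ count the synchronizations between $t_{i-1}$ and $t_i$. Block $i$ starts after $t_{i-1}$.

Fix the coins and the choices for earlier blocks. In the *reference* computation, block $i$ is the last block and all its leaves have length 1. The real and reference executions agree until $x_i$ starts or $S_i$ finishes. Let $A$ be the first $W/4$ leaves of block $i$ to start in the reference. Consider the window from the first to the last of these starts.

*Case 1: the window contains at least $W/16$ synchronizations.* We have $\Pr[x_i\in A]=1/4$. The probability that all leaves of $S_i$ lie in $A$ is at most $1/4$. For arbitrary dags it is zero. For fork-join computations, given its height, $S_i$ is uniform among branches that partition the leaves equally.

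So with probability at least $1/2$, the real execution contains the whole window before $t_i$. This gives $\mathbb E[Q_i]\ge W/32$.

*Case 2: the window contains fewer synchronizations.* At least $W/4-P$ pairs $(x,y)$ of leaves in $A$ are consecutive among the leaves of $A$ started by one processor. For at least $W/4-P-W/16\ge W/8$ of them, that processor does not synchronize between the two starts. These pairs have distinct first elements. By (4), with probability at least $1/(8g)$, one of them has $x=x_i$ and $y\in S_i$.

Suppose this happens. The two executions then agree until $x$ starts. We claim that in the real execution $y$ cannot start before $x$ finishes.

For fork-join computations, the first part of Lemma 4.1 gives a quiet run of the reference from $x$ to $y$. This run does not finish $S_i$, so it is also a quiet run of the real dag. The second part of the lemma proves the claim.

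For arbitrary dags, the proof of Lemma 4.1 needs only that replayed tasks give the same answers, and here they do. Between the start of $x$ and the start of $y$, in either computation, each fork enables its two children and each leaf enables nothing, because the next block and the sink both wait for $y$. If the claim failed, the sequence $\alpha\gamma\beta$ of that proof would be an unsafe execution of the reference computation.

The claim gives $t_i-t_{i-1}\ge L$. So in Case 2, $\mathbb E[t_i-t_{i-1}]\ge L/(8g)$.

**Summing up.** In either case,
$$\frac{32\,\mathbb E[Q_i]}{W}+\frac{8g\,\mathbb E[t_i-t_{i-1}]}{L}\ge1.$$
Removing the conditioning and summing over $i$ gives $32\,\mathbb E[Q]/W+8g\,\mathbb E[T]/L\ge R$. By (5), $\mathbb E[Q]\ge RW/64\ge n/192$. Some choice of the $x_i$ and $S_i$ attains at least this average. ∎
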